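# Two-Sensor Scheduling with Packet Lengths: A Short Proof of a Corrected Threshold Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors observe unstable linear processes and share one lossless channel, on which each needs a fixed number of consecutive steps to deliver an estimate. Wu, Ren, Dey and Shi stated that the average optimality equality (AOE) yields an optimal policy, that this policy never interrupts a transmission, and that it is of threshold type. We prove the first statement by a shortest path argument. One exchange inequality then shows that a staler estimate is never refreshed later. This gives the threshold property wherever the policy does not interrupt. The proviso is needed: in a scalar example, every optimal deterministic stationary policy interrupts, and none of those satisfying the AOE is of threshold type. We also prove that some optimal deterministic stationary policy, not necessarily satisfying the AOE, always has the threshold property. No discounting, value iteration or general theorem on Markov decision processes is used.

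*Keywords:* Sensor scheduling, packet length, threshold policy, minimum mean cycle, exchange argument.

## 1. INTRODUCTION

When sensors share a wireless channel, refreshing one remote estimate lets the others grow stale. A threshold rule is a convenient way to settle this conflict, since the scheduler only has to store a switching boundary.

Much is known when every transmission takes one step. Shi and Zhang (2012) constructed an optimal periodic schedule for two processes, and Han et al. (2017) studied more processes. For costs depending on the age of information, Jhunjhunwala and Moharir (2018) reduced scheduling to a minimum mean cycle problem, and Tripathi and Modiano (2019) derived switching properties of optimal cycles. Hsu et al. (2017) obtained a switching structure from monotone discounted value functions.

Wu et al. (2017) allowed unequal transmission times. Their threshold proof uses a finite-state reduction, a vanishing discount limit, a contraction argument, a monotonicity lemma, a consistency theorem and four cases. Zhang et al. (2025) obtained an index threshold policy for two sources with unequal transmission times, assuming truncated ages and excluding interruption and idling.

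This paper revisits the model of Wu et al. with two sensors and one channel. Their structural theorems are false as printed, so they must be corrected as well as reproved. There are three contributions.

1) We prove their existence theorem as stated, using shortest paths.

2) We replace their threshold proof by a single inequality, (A.1) below. It shows that the time to a sensor's next delivery is nonincreasing in its holding time. The threshold property follows for every consistent optimal policy satisfying the AOE. Without assuming consistency, we deduce it for some optimal deterministic stationary policy.

3) We give an example in which consistency fails, and the threshold property fails for every optimal policy satisfying the AOE.

Our comparison is with the arXiv text of Wu et al. (2017). We have not checked the statements of the later journal article (Wu et al., 2018).

The tools are classical. Solving an optimality equation by shortest paths to a minimum mean cycle is the eigenvector construction of min-plus algebra (Baccelli et al., 1992). Exchanging the optimizers of two problems is standard in monotone comparative statics (Topkis, 1978). Coupling two systems until the first delivery is used, for instance, by Li et al. (2026). That waiting can improve freshness was shown for random delays by Sun et al. (2017).

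Section 2 describes the model, Section 3 states the results, Section 4 presents the example and Section 5 concludes. The structural proofs are in the Appendix.

*Notation:* $\mathbb N=\{0,1,\dots\}$. The transpose and conjugate transpose are $X^\top$ and $X^*$. A word is a finite sequence of actions, and $i^r$ is the action $i$ repeated $r$ times.

## 2. SYSTEM SETUP AND PROBLEM FORMULATION

Sensor $i$ observes
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+w^{(i)}_k,\qquad y^{(i)}_k=C_ix^{(i)}_k+v^{(i)}_k,$$
where the noises are independent, white and Gaussian, with covariances $Q_i\succeq0$ and $R_i\succ0$. Each $A_i$ has spectral radius at least one, $(A_i,\sqrt{Q_i})$ is stabilizable, and $(A_i,C_i)$ is detectable.

The sensor runs a steady-state Kalman filter with error covariance $\overline P_i$. Delivering its estimate takes $d_i\ge1$ consecutive steps. The *holding time* $\tau_i$ is the age of the last delivered estimate. The remote mean square error is $f_i(\tau_i)$, where
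$$f_i(t)=\operatorname{Tr}h_i^t(\overline P_i),\qquad h_i(X)=A_iXA_i^\top+Q_i .$$
We need only one property of these functions. It is a quantitative form of Lemma 3.1 of Shi and Zhang (2012).

**Lemma 2.1.** There is $\varepsilon>0$ such that $f_i(t+1)-f_i(t)\ge\varepsilon$ for all $i$ and $t$.

**Proof:** Drop the index $i$. A measurement update does not increase the covariance, so $\Delta=h(\overline P)-\overline P\succeq0$. Take a unit vector $\xi$ with $\xi^*A=\zeta\xi^*$ and $|\zeta|\ge1$. Then
$$f(t+1)-f(t)=\operatorname{Tr}\big(A^t\Delta (A^\top)^t\big)\ge|\zeta|^{2t}\,\xi^*\Delta\xi\ge(|\zeta|^2-1)\,\xi^*\overline P\xi+\xi^*Q\xi .$$
The right side is positive, because stabilizability gives $\xi^*\sqrt Q\ne0$. ∎

**Problem 2.2.** Select one of two sensors at each step, possibly at random and using the whole history, to minimize
$$J=\limsup_{K\to\infty}\frac1K\,\mathbb E\sum_{k<K}\big[f_1(\tau_{1,k})+f_2(\tau_{2,k})\big].$$
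A policy is *optimal* if it minimizes $J$ from every initial state.

## 3. MAIN RESULTS

### 3.1 MDP Formulation

A state is $s=(\tau_1,\tau_2,\nu_1,\nu_2)$, where $\tau_i\in\mathbb N$ and the counter $\nu_i\in\{1,\dots,d_i\}$ gives the number of packets left to send. Its cost is $c(s)=f_1(\tau_1)+f_2(\tau_2)$. Action $a\in\{1,2\}$ leads to the state $s\cdot a$ given by
$$(\tau_i,\nu_i)\mapsto\begin{cases}(\tau_i+1,\ d_i),& i\text{ not selected},\\ (\tau_i+1,\ \nu_i-1),& i\text{ selected and }\nu_i>1,\\ (d_i,\ d_i),& i\text{ selected and }\nu_i=1.\end{cases}\tag{1}$$
In the last case sensor $i$ *delivers*. This is the transition law of Wu et al. (For $d_1=1$ their display resets $\nu_2$ to $1$. We use $d_2$, as their appendix does.)

A state is *free* if $\nu_1=d_1$ and $\nu_2=d_2$, and we then write it as $[\tau_1,\tau_2]$. A step ends in a free state exactly when it is a delivery. Let $s+ze_i$ denote $s$ with $\tau_i$ increased by $z$. The two properties at issue are the following.

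- **(C)** *Consistency:* a selected sensor stays selected until it delivers.
- **(T)** *Threshold property:* if $s$ is free and $\pi(s)=i$, then $\pi(s+ze_i)=i$ for all $z\ge1$.

Besides this *original model*, we consider a *restricted model* that imposes (C). There, at a state that is not free, a sensor with $\nu_i<d_i$ must be selected.

### 3.2 Structural Policy

A *walk* is a sequence of states $s_0,\dots,s_K$ joined by admissible actions. It is *simple* if $K\ge1$ and $s_0,\dots,s_{K-1}$ are distinct. A *cycle* is a simple walk with $s_K=s_0$. The *$\lambda$-weight* of a walk is $\sum_{k<K}(c(s_k)-\lambda)$.

**Lemma 3.1.** For all real $\lambda$ and $B$, only finitely many simple walks have $\lambda$-weight at most $B$.

**Proof:** By Lemma 2.1, each sublevel set of $c$ is finite. Hence $M_\lambda=\sum_s\max\{\lambda-c(s),0\}$ is finite. On such a walk, the distinct states $s_0,\dots,s_{K-1}$ all lie in the finite set $\{c\le\lambda+B+M_\lambda\}$. ∎

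**Theorem 3.2.** *Existence.* In either model, the optimal average cost is a constant $\rho^*$. There are a function $V$ satisfying the AOE
$$\rho^*+V(s)=c(s)+\min_aV(s\cdot a)\tag{2}$$
and an optimal deterministic stationary policy attaining the minimum at every state.

**Proof:** Alternating complete transmissions gives a cycle. By Lemma 3.1, only finitely many cycles have mean cost at most that of this one. So some cycle $\Gamma$ has the least mean cost, which we call $\rho^*$.

From now on, *weight* means $\rho^*$-weight, and $M=M_{\rho^*}$. Erasing a cycle from a walk cannot increase its weight. Hence closed walks have weight at least $0$, and all walks have weight at least $-M$. In particular, $J\ge\rho^*$ for every policy.

Both sensors deliver on $\Gamma$, so $\Gamma$ contains a free state $o$. From any state we can reach $o$: complete one transmission, then apply the word of $\Gamma$ read from $o$, which overwrites both holding times.

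Let $V(s)\ge -M$ be the least weight of a walk from $s$ to $o$. It is attained, by cycle erasure and Lemma 3.1. It is attained by a nonempty walk even when $s=o$, namely by $\Gamma$. Splitting off the first step gives (2). Along any policy attaining the minimum in (2),
$$\sum_{k<K}(c(s_k)-\rho^*)=V(s_0)-V(s_K)\le V(s_0)+M,$$
so that policy is optimal. ∎

An *AOE policy* is an optimal deterministic stationary policy $\pi^*$ that attains the minimum in (2) for some solution $V$. Theorems 3.4 and 3.6 of Wu et al. assert (C) and (T) for such a policy. Both assertions can fail.

**Theorem 3.3.** *Failure of consistency.* For the system of Section 4, in the original model, no consistent policy is optimal and no AOE policy satisfies (T).

**Proof:** See Appendix A.1. ∎

Under an AOE policy each sensor eventually delivers, since otherwise $J=\infty$. Let $T_i(s)$ be the number of steps from $s$ up to and including the first delivery of sensor $i$.

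**Theorem 3.4.** *Threshold structure.* In either model, let $\pi^*$ be an AOE policy, $s$ a state and $z\ge1$ an integer.

(a) $T_i(s+ze_i)\le T_i(s)$.

(b) If $\pi^*$ selects sensor $i$ at $s$ and keeps it until it delivers, then it does the same at $s+ze_i$. In particular, (T) holds for every consistent AOE policy, and so for every AOE policy of the restricted model.

(c) In the original model, with no consistency assumption, some optimal deterministic stationary policy satisfies (T).

**Proof:** See Appendix A.2 for (a) and (b), and Appendix A.3 for (c). ∎

Part (b) is the deduction of (T) from (C) that Wu et al. set out to make. Part (c) is their threshold conclusion under their hypotheses alone, for a suitable optimal policy. By Theorem 3.3, that policy cannot always be an AOE policy.

**Remark 3.5.** Suppose that $m<n$ of $n$ sensors are selected at each step, that each obeys (1), and that interruptions are allowed. Theorem 3.2, part (a) and the first sentence of (b) remain true. When all counters equal $1$, an AOE policy selects sensor $i$ exactly when $\tau_i$ is at least a finite threshold depending on the other holding times. This is the extension stated without proof in Remark 3.7 of Wu et al. Appendix A.4 proves it.

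## 4. NUMERICAL EXAMPLE

Take scalar processes with $A_i=\sqrt{10}$, $C_i=1$, $Q_i=R_i=q_i$ and $d_1=d_2=2$. Then $\overline P_i=q_ip$ with $p=(4+\sqrt{26})/10$, and
$$f_i(t)=q_i\big[(p+\tfrac19)10^t-\tfrac19\big].$$
Choose $q_1(p+\frac19)=10^{-2}$ and $q_2(p+\frac19)=5\cdot10^{-7}$. After dropping an additive constant,
$$c(s)=10^{\tau_1-2}+5\cdot10^{\tau_2-7}.$$
The following cycle $\Gamma_0$ starts and ends at $[4,2]$.

| step | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\tau_1$ | 4 | 5 | 2 | 3 | 4 | 2 | 3 |
| $\tau_2$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| action | 1 | 1 | 2 | 1 | 1 | 2 | 2 |

Its mean cost is $\mu=(1222+55.55555)/7\approx182.51$. Appendix A.1 shows that this is optimal, while every consistent policy costs at least $1100/6>183$.

The packet sent at step 2 is abandoned, so it acts as a pause. The pause makes the expensive holding time $\tau_1=5$ occur less often. A further complete transmission by sensor 1 would also do this, but would delay sensor 2 too long.

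## 5. CONCLUSION

For two unstable processes on a lossless channel, existence follows from shortest paths, and monotonicity of the delivery time follows from one exchange. An AOE policy is of threshold type when it is consistent, which it need not be. An optimal threshold policy exists in either case.

## Appendix A. PROOFS

We use two elementary facts.

**(F1)** Summing (2) shows that a walk from $s$ to $r$ has weight at least $V(s)-V(r)$, with equality if it follows the AOE policy.

**(F2)** Every trajectory of an optimal deterministic stationary policy enters a cycle of weight zero. Indeed, $J$ is finite and $c$ has finite sublevel sets, so some state repeats. The resulting cycle has mean cost $J=\rho^*$.

### A.1 Proof of Theorem 3.3

Call a walk a *round* if it starts at $[x,2]$ with $x\ge4$ and stops at the first delivery of sensor 2. Since $\tau_1\ge2$ on a cycle, every cycle splits into rounds.

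In a round of length $g$, sensor 1 pays at least $1100$ in the first two steps, and sensor 2 pays $5\cdot10^{g-6}$ in the last. The mean cost is therefore at least $1100/6$ if $g\le6$, and at least $200$ if $g\ge8$. Consistent rounds have even length. By Theorem 3.2 for the restricted model, consistent policies cost at least $1100/6>\mu$, so none is optimal.

A round of mean cost at most $\mu$ has $g=7$ and never pays for a state with $\tau_1\ge6$. So $x=4$, and its word begins with $11$ and ends with $122$. The word $1112122$ pays for $\tau_1=6$, which leaves $1121122$ and $1111122$. Both have mean cost $\mu$, but the second ends at $[5,2]$, where no such round starts.

Hence $\rho^*=\mu$, all rounds have nonnegative weight, and $\Gamma_0$ is the only optimal cycle. By (F2), every optimal deterministic stationary policy enters $\Gamma_0$ from every state. In particular, it selects sensor 2 at $[2,4]$ and then interrupts it.

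Let $\pi^*$ be an AOE policy. By (F1), its walk from $[2,5]$ to $[4,2]$ has the least possible weight. The word $1122$ makes this trip with weight $77.55-4\mu<-650$.

Suppose $\pi^*([2,5])=2$, and put $t=T_2([2,5])$. The walk consists of $t$ steps followed by rounds. Those $t$ steps have weight

- more than $-3\mu>-549$, if $t\le3$;
- more than $0$, if $t=4$, since the word is $2122$ and pays for $\tau_1=5$;
- at least $5\cdot10^{t-3}-183t\ge-415$, if $t\ge5$.

Each case contradicts minimality. So $\pi^*([2,5])=1$ while $\pi^*([2,4])=2$, and (T) fails. ∎

### A.2 Proof of Theorem 3.4(a) and (b)

Put $s'=s+ze_i$ and
$$D(t)=\sum_{k<t}\big[f_i(\tau_i+z+k)-f_i(\tau_i+k)\big].$$
By Lemma 2.1, $D$ is strictly increasing.

The states $s$ and $s'$ have the same counters, so they admit the same words, with the same delivery times. Take a word of length $t$ whose last step is the first delivery of sensor $i$. It leads from $s$ and from $s'$ to the same state, and its weight from $s'$ is larger by exactly $D(t)$.

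Use from $s'$ the word that $\pi^*$ follows from $s$, and use from $s$ the word that it follows from $s'$. By (F1), these give the right and left inequalities in
$$D\big(T_i(s')\big)\ \le\ V(s')-V(s)\ \le\ D\big(T_i(s)\big).\tag{A.1}$$
Hence $T_i(s')\le T_i(s)$, which is (a).

We always have $T_i\ge\nu_i$, with equality exactly when sensor $i$ is selected at once and kept until it delivers. So $T_i(s)=\nu_i$ forces $T_i(s')=\nu_i$, which is (b). ∎

### A.3 Proof of Theorem 3.4(c)

Put $d=d_1+d_2$, and let $\Gamma$ be a cycle of weight zero followed by an AOE policy. Its word consists of complete transmissions separated by *waits*, possibly empty, during which nothing is delivered. Between two of its successive deliveries $g$ steps apart, sensor $i$ pays
$$f_i(d_i)+\dots+f_i(d_i+g-1).\tag{A.2}$$
Each modified word below, when repeated, gives a closed walk and so cannot have negative weight.

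*1) There is no wait between transmissions of different sensors.* Delete such a wait, of length $\ell\ge1$. For each sensor, one gap between deliveries shrinks by $\ell$ and remains at least $d$. By (A.2), the cost falls by at least $\ell\,[f_1(d_1+d)+f_2(d_2+d)]$. This exceeds $\ell\rho^*$, because alternating complete transmissions keeps $\tau_i<d_i+d$. The weight would become negative.

*2) One sensor delivers only once on $\Gamma$.* By step 1, the first transmission in a run of transmissions by sensor 1 ends at $[d_1,d]$. For sensor 2 it ends at $[d,d_2]$. As $\Gamma$ repeats no state, each sensor has exactly one run.

Suppose both runs contain a second transmission. A wait inside the run of sensor 1 is shorter than $d_2$, since otherwise giving its steps to sensor 2 would add a delivery and lower the weight. Thus $T_1([d_1,d])<d$, and likewise $T_2([d,d_2])<d$. By (a), both sensors deliver in fewer than $d$ steps from $[d,d]$, which is impossible. (Gamgam et al. (2023) found the same pattern for linear age costs.)

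*3) Sorting the cycle.* Say that sensor 2 delivers once. Read from $[d_1,d]$, the word of $\Gamma$ is
$$B_1\cdots B_r\,2^{d_2}\,1^{d_1},\qquad r\ge0,$$
where each block $B_j$ is a wait followed by a complete transmission of sensor 1. By (A.2), permuting the blocks preserves the cost. Put the blocks beginning with action 1 first.

The result $\Gamma'$ is an optimal cycle, since its values of $\tau_2$ are distinct. At its free states, taken in order of increasing $\tau_2$ from $[d,d_2]$, the action is first 1 and then 2. So for some $Y>d_2$, the action at these states is 1 exactly when $\tau_2<Y$.

Define a policy by this rule at *all* free states. At the other states of $\Gamma'$, follow $\Gamma'$. Everywhere else, continue a transmission in progress. This policy satisfies (T).

A trajectory avoiding $\Gamma'$ would reach a free state and transmit from sensor 1 until $\tau_2\ge Y$. It would then complete a transmission of sensor 2 and one of sensor 1, arriving at $[d_1,d]\in\Gamma'$. So every trajectory enters $\Gamma'$, and the policy is optimal. ∎

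### A.4 Proof of Remark 3.5

In the proof of Theorem 3.2, only two points depend on $n$ and $m$. First, a cycle exists: select all the $m$-subsets periodically, each for $\max_id_i$ steps.

Second, any state $o$ of $\Gamma$ can be reached from any state $s$. Repeat the word of $\Gamma$ from $s$, alongside a reference copy started at $o$. Treat the sensors that $\Gamma$ always selects one at a time. Replace each of them once by an unselected sensor, at a step where it delivers in the reference copy. Its two counters agree from then on. One further period aligns the other counters, and a second aligns all holding times.

Appendix A.2 applies unchanged. When $\nu_i=1$, selecting sensor $i$ means $T_i=1$, so the selection is monotone in $\tau_i$.

It remains to show that the threshold is finite. Fix $s$ with $\nu_i=1$ and an action $a$ selecting $i$. Then $s'\cdot a=s\cdot a$, so (A.1) and (2) give
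$$z\varepsilon\,\big(T_i(s')-1\big)\le D\big(T_i(s')\big)-D(1)\le c(s)-\rho^*+V(s\cdot a)-V(s).$$
The right side does not depend on $z$. Hence $T_i(s')=1$ for all large $z$. ∎
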